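# Isolated Stationary Points of Mathematical Programs with Equilibrium Constraints under Higher-order Growth and Piecewise Hölder Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a local minimizer of a mathematical program with equilibrium constraints (MPEC) is an isolated stationary point. A theorem of Guo, Lin and Ye requires the MPEC relaxed constant positive linear dependence condition (MPEC-RCPLD) and a second-order sufficient condition for every M-multiplier. We weaken both assumptions. Let the data be of class $C^r$, $r\ge2$, and let finitely many smooth systems attached to the constraints have local error bounds with exponent $\theta\in(1/2,1]$. The MPEC-RCPLD implies this with $\theta=1$. We prove that growth of any order $p\le r\theta$ then isolates the minimizer among M-stationary points, and we give parallel results for local minimizers. In particular, at an S-stationary point satisfying the MPEC-RCPLD, the second-order condition is needed only for S-multipliers, which answers a question of the same authors. Examples show that $\theta=1/2$ cannot be admitted even for $C^\infty$ data, and that the bound $p\le r\theta$ is optimal whenever $r\theta$ is an integer.

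**Key Words.** Mathematical program with equilibrium constraints, isolatedness, growth condition, Hölder error bound, Bochnak–Łojasiewicz inequality.

**2020 Mathematics Subject Classification.** 49J53, 90C30, 90C31, 90C33, 90C46.

## 1 Introduction

An MPEC is an optimization problem with a complementarity system among its constraints. Such problems arise in bilevel optimization and in the design of economic and mechanical equilibria [1]. Their feasible regions are locally unions of several pieces, and several notions of stationarity are therefore in use, notably strong (S-) and Mordukhovich (M-) stationarity; see [2] and Section 3.

This paper concerns conditions under which a minimizer is the only stationary point in some neighborhood. The question matters because most algorithms only locate stationary points. Quadratic growth of the objective is not sufficient by itself, as an example of Robinson [3] shows. For MPEC, Guo, Lin and Ye [4, Theorem 4.1] proved that an M-stationary point is isolated if it satisfies the MPEC-RCPLD and the M-multiplier strong second-order sufficient condition (M-SSOSC). They left open whether the corresponding condition for S-multipliers (S-SSOSC) is enough to isolate an S-stationary point.

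The closest other results are of two kinds. The first kind uses second-order information and a constraint qualification at least as strong as a Lipschitz error bound. For nonlinear programs, Anitescu [5] obtained isolatedness from quadratic growth and the Mangasarian–Fromovitz condition. Chieu et al. [6] needed only a Lipschitz error bound, and also covered cone reducible programs. For disjunctive programs, Mehlitz [7] isolated S-stationary points under a linear independence condition, and Gfrerer [8] derived second-order optimality conditions under metric subregularity. The second kind assumes algebraic structure. Drusvyatskiy and Ioffe [9] showed that quadratic growth of a semialgebraic function gives a lower bound for its subgradients, under a continuity assumption. Pham [10] extended this to every order of growth by a nonsmooth version of the Bochnak–Łojasiewicz inequality [11].

We treat arbitrary $C^r$ data, growth of higher order, and Hölder error bounds together. Under piecewise error bounds with exponent $\theta\in(1/2,1]$ at $x^*$, we prove that feasible points $x\to x^*$ satisfy
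$$|f(x)-f(x^*)|\le(1+o(1))\,\|x-x^*\|\,\sigma(x)+o(\|x-x^*\|^{r\theta}),$$
where $\sigma$ is a stationarity residual. As in [10], an inequality of this type turns growth into a lower bound for $\sigma$. For $r=2$ and $\theta=1$ we recover the theorem of [4] and answer its question affirmatively. To our knowledge, the results for $\theta<1$ are new even for nonlinear programs. The difficulty in that case is that nearby stationary points need not have bounded multipliers, so the constraints cannot simply be replaced by their Taylor polynomials.

Section 2 proves the inequality for nonlinear programs. Section 3 carries it over to MPEC and derives second-order optimality conditions for $C^3$ data and $\theta>2/3$. Section 4 contains the isolatedness theorem, a converse, and examples showing that the assumptions are sharp.

## 2 A Bochnak–Łojasiewicz Inequality for Standard Nonlinear Programming Problems

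Throughout, $r\ge2$ is an integer and $\nabla\Phi$ is the transposed Jacobian of $\Phi$. We write $\mathcal T_S$, $\hat{\mathcal N}_S$ and $\mathcal N_S$ for the tangent, regular normal and limiting normal cones of a closed set $S$ [12]. The cone $\hat{\mathcal N}_S(x)$ is the polar of $\mathcal T_S(x)$. In this section we consider
$$\min\ f(x)\quad\text{s.t.}\quad c(x)\le0,\tag{1}$$
where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^l$ are of class $C^r$. An equation is written as two inequalities. The feasible region is denoted by $\Omega$.

**Definition 2.1 (Error bound and growth)** Let $S:=\{x\mid\Phi(x)\in D\}$ with $D$ closed, and let $x^*\in S$.

(i) The system $\Phi(x)\in D$ has an *error bound with exponent* $\theta\in(0,1]$ at $x^*$ iff there is $\kappa>0$ such that $\operatorname{dist}(x,S)\le\kappa\operatorname{dist}(\Phi(x),D)^\theta$ for all $x$ near $x^*$.

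(ii) The function $f$ has *growth of order* $p\ge1$ on $S$ at $x^*$, with constant $a>0$, iff $f(x)\ge f(x^*)+a\|x-x^*\|^p$ for all $x\in S$ near $x^*$.

We use the following form of Hironaka's theorem [13].

**Proposition 2.1** [14, Section 4] *Let $Q$ be a nonzero polynomial on $\mathbb R^n$. There are an $n$-dimensional real analytic manifold $M$ and a proper surjective analytic map $\pi:M\to\mathbb R^n$ such that every point of $M$ is the origin of analytic coordinates in which $Q\circ\pi$ is a monomial times a nonvanishing analytic function.*

From it we obtain nearly radial arcs along which finitely many polynomials change only by controlled factors.

**Lemma 2.1** *Let $\mathcal P$ be a finite family of polynomials on $\mathbb R^n$, and let $x^k\to0$ with $t_k:=\|x^k\|>0$. Along a subsequence, there are analytic arcs $\gamma_k:[-1,1]\to\mathbb R^n$ with $\gamma_k(0)=x^k$ and the following properties.*

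(a) *$\gamma_k$, $\gamma_k'$ and $\gamma_k''$ are uniformly $O(t_k)$, and $v^k:=\gamma_k'(0)=x^k+o(t_k)$.*

(b) *For each $P\in\mathcal P$ there are $\alpha_P\ge0$ and positive functions $E_{P,k}$ with $E_{P,k}(0)=1$ such that*
$$P(\gamma_k(\tau))=P(x^k)E_{P,k}(\tau),\qquad E_{P,k}\to e^{\alpha_P\tau}\ \text{ in }C^2[-1,1].\tag{2}$$
*If $P(0)=0$, then $\alpha_P\ge1$.*

*Proof.* For the zero polynomial take $E_{P,k}(\tau)=e^\tau$, and remove it from $\mathcal P$. Add $x_1,\dots,x_n$ and $\|x\|^2$ to $\mathcal P$, and apply Proposition 2.1 to the product of all members. Choose $u^k\in\pi^{-1}(x^k)$. Since $\pi$ is proper, we may assume that $u^k$ converges, and we use the coordinates $u$ centered at the limit. Convergent power series have unique factorization, so each $P\in\mathcal P$ satisfies
$$P(\pi(u))=u^{\beta(P)}U_P(u),\qquad U_P(0)\ne0,$$
with a multi-index $\beta(P)$ and an analytic function $U_P$. Put $\nu:=\beta(\|x\|^2)$. Since $\pi(0)=0$, there is $j$ with $\nu_j>0$.

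Let $u^k(\tau)$ be $u^k$ with its $j$th coordinate multiplied by $e^{2\tau/\nu_j}$. For large $k$ define
$$\gamma_k(\tau):=\pi(u^k(\tau)),\qquad\alpha_P:=\frac{2\beta_j(P)}{\nu_j},\qquad E_{P,k}(\tau):=e^{\alpha_P\tau}\,\frac{U_P(u^k(\tau))}{U_P(u^k)}.$$
Then (2) holds, because $u^k(\cdot)\to0$ in $C^2[-1,1]$. If $P(0)=0$, then $P(x)^2=O(\|x\|^2)$. This forces $2\beta(P)\ge\nu$ componentwise, and hence $\alpha_P\ge1$.

Applying (2) to the polynomials $x_i$ gives the bounds in (a), as well as $v_i^k=(\alpha_{x_i}+o(1))x_i^k$. If $\alpha_{x_i}>1$, then $2\beta_j(x_i)>\nu_j$, so $(x_i^k)^2/t_k^2=O(|u_j^k|)\to0$. Thus $v_i^k=x_i^k+o(t_k)$ for every $i$. □

Let $\phi$ be a $C^r$ function whose Taylor polynomial $P$ of degree $r$ at $0$ belongs to $\mathcal P$. We have $\phi-P=o(\|x\|^r)$ and $\nabla(\phi-P)=o(\|x\|^{r-1})$. Differentiating (2) at $\tau=0$ therefore gives
$$\nabla\phi(x^k)^Tv^k=(\alpha_P+o(1))\,\phi(x^k)+o(t_k^r).\tag{3}$$

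The next lemma will compare the linearized constraints at two points of an arc. It rests on Rockafellar's decomposition theorem [15]: every vector $z$ of a subspace of $\mathbb R^N$ is a sum of vectors of that subspace which have minimal nonempty support, and whose nonzero entries have the same signs as the corresponding entries of $z$.

**Lemma 2.2** *Let $A$ and $A'$ be $l\times n$ matrices. Suppose that $|\Delta'-\Delta|\le\varepsilon|\Delta|$ for every minor $\Delta$ of $A$ and the corresponding minor $\Delta'$ of $A'$. Then for every $w\in\mathbb R^n$ there are $w'\in\mathbb R^n$ and $\varepsilon_i\in[-\varepsilon,\varepsilon]$ such that*
$$\|w'-w\|\le\varepsilon\|w\|,\qquad(A'w')_i=(1+\varepsilon_i)(Aw)_i,\quad i=1,\dots,l.$$

*Proof.* Put $B:=[A,-I]$ and $B':=[A',-I]$. Their maximal minors satisfy the same relative estimate. Decompose $z:=(w,Aw)\in\ker B$ as $z=\sum_\nu z^\nu$ by the theorem just quoted. Then $\sum_\nu|z_i^\nu|=|z_i|$ for all $i$.

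Fix $\nu$ and an index $s$ in the support of $z^\nu$. By minimality, the columns of $B$ indexed by the rest of the support are independent. Extend them to a column basis indexed by $T$. Then $s\notin T$, since column $s$ depends on those columns. By Cramer's rule, $z^\nu$ is a multiple of the vector of signed maximal minors of the columns $T\cup\{s\}$. The same multiple of the corresponding vector for $B'$ is a vector $\tilde z^\nu\in\ker B'$ with $|\tilde z_i^\nu-z_i^\nu|\le\varepsilon|z_i^\nu|$ for all $i$.

The sum $\tilde z:=\sum_\nu\tilde z^\nu$ has the form $(w',A'w')$ and satisfies $|\tilde z_i-z_i|\le\varepsilon|z_i|$ for all $i$. □

The arcs $\gamma_k$ need not be feasible. The main step is to show that their initial velocities are nevertheless almost tangent to $\Omega$.

**Lemma 2.3** *Suppose that $c(x)\le0$ has an error bound with exponent $\theta\in(1/2,1]$ at $0\in\Omega$. In Lemma 2.1, let $x^k\in\Omega$, and let $\mathcal P$ contain the Taylor polynomials $P_i$ of degree $r$ of the functions $c_i$ at $0$ and all minors of the Jacobian of $(P_1,\dots,P_l)$. Then*
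$$\operatorname{dist}(\pm v^k,\mathcal T_\Omega(x^k))=o(t_k^{r\theta}).$$

*Proof.* We treat $+v^k$. The argument for $-v^k$ is the same, with $\gamma_k(-\tau)$ in place of $\gamma_k(\tau)$.

Put $R_i:=c_i-P_i$. By Taylor's theorem, there are positive numbers $\delta_k=o(t_k^r)$ such that
$$\|\nabla^jR_i(\gamma_k(\tau))\|\le\delta_kt_k^{-j},\qquad j=0,1,2,\quad\tau\in[-1,1].$$
Since $r\ge2$, we have $\delta_k^{1/2}\le t_k$ for large $k$. We now drop the index $k$ and write $E_i:=E_{P_i,k}$. All constants below, including those in $O(\cdot)$, are independent of $k$, $\tau$ and $w$.

*Step 1: an expansion.* Let $\rho_i(\tau):=R_i(\gamma(\tau))-R_i(x)E_i(\tau)$. By (2),
$$c_i(\gamma(\tau))=c_i(x)E_i(\tau)+\rho_i(\tau).$$
We have $\rho_i(0)=0$, and Lemma 2.1 shows that $\rho_i'$ and $\rho_i''$ are $O(\delta)$.

Let $\tau\in[0,1]$ and $\|w\|\le\delta^{1/2}$. The Hessians of the $c_i$ are bounded near $0$, so
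$$c_i(\gamma(\tau)+\tau w)=c_i(\gamma(\tau))+\tau\nabla c_i(\gamma(\tau))^Tw+O(\tau^2\delta).$$
Moreover, $\nabla R_i(\gamma(\tau))-\nabla R_i(x)=O(\tau\delta/t)$ and $\|w\|\le t$. Denote by $A(\tau)$ the Jacobian of $(P_1,\dots,P_l)$ at $\gamma(\tau)$, and put $b_i(w):=\rho_i'(0)+\nabla R_i(x)^Tw$. Then $b_i(w)=O(\delta)$ and
$$c_i(\gamma(\tau)+\tau w)=c_i(x)E_i(\tau)+\tau\big[(A(\tau)w)_i+b_i(w)\big]+O(\tau^2\delta).\tag{4}$$

*Step 2: halving the parameter.* By (2), there is $K\ge1$ such that
$$|E_{P,k}(\tau/2)-E_{P,k}(\tau)|\le K\tau E_{P,k}(\tau),\qquad P\in\mathcal P,\quad\tau\in[0,1].\tag{5}$$
Put $\tau_0:=1/(3K)$. Suppose that $0<\tau\le\tau_0$, $\|w\|\le\delta^{1/2}/2$ and $\gamma(\tau)+\tau w\in\Omega$.

By (2) and (5), Lemma 2.2 applies to $A(\tau)$ and $A(\tau/2)$ with $\varepsilon=K\tau$. It gives $w'$ and $\varepsilon_i$ with
$$\|w'-w\|\le K\tau\|w\|,\qquad(A(\tau/2)w')_i=(1+\varepsilon_i)(A(\tau)w)_i,\qquad|\varepsilon_i|\le K\tau\le\tfrac13.$$
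In particular, $\|w'\|\le\delta^{1/2}$ and $b_i(w')-(1+\varepsilon_i)b_i(w)=O(\tau\delta)$. Use (4) at $(\tau/2,w')$ and at $(\tau,w)$. The terms containing $A$ cancel in the following combination:
$$2c_i\big(\gamma(\tfrac\tau2)+\tfrac\tau2w'\big)-(1+\varepsilon_i)\,c_i(\gamma(\tau)+\tau w)=c_i(x)\big[2E_i(\tfrac\tau2)-(1+\varepsilon_i)E_i(\tau)\big]+O(\tau^2\delta).$$
The bracket is nonnegative, because (5) gives $E_i(\tau/2)\ge\frac23E_i(\tau)$. Both $x$ and $\gamma(\tau)+\tau w$ are feasible. Hence the point $\gamma(\tau/2)+(\tau/2)w'$ violates the constraints by at most $O(\tau^2\delta)$. By the error bound, it lies within $O(\tau^{2\theta}\delta^\theta)$ of $\Omega$. Thus, for a constant $K_1$, there is $w''$ with
$$\gamma(\tfrac\tau2)+\tfrac\tau2w''\in\Omega,\qquad\|w''\|\le(1+K\tau)\|w\|+K_1\tau^{2\theta-1}\delta^\theta.\tag{6}$$

*Step 3: iteration.* By (4), the point $\gamma(\tau_0)$ violates the constraints by $O(\delta)$. After enlarging $K_1$, the error bound gives $w_0$ with $\gamma(\tau_0)+\tau_0w_0\in\Omega$ and $\|w_0\|\le K_1\delta^\theta$.

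Let $\tau_j:=2^{-j}\tau_0$, and note that $\prod_j(1+K\tau_j)\le e^{2/3}<2$. Repeated use of (6) produces vectors $w_j$ with
$$\gamma(\tau_j)+\tau_jw_j\in\Omega,\qquad\|w_j\|\le K_2\delta^\theta,\qquad K_2:=2K_1\Big(1+\sum_{i\ge0}\tau_i^{2\theta-1}\Big).$$
Here $\theta>1/2$ is used twice. It makes $K_2$ finite. It also gives $K_2\delta^\theta\le\delta^{1/2}/2$ for large $k$, so that Step 2 applies at every stage.

Fix such a $k$, and let $\bar w$ be a cluster point of $\{w_j\}$. Then $\gamma'(0)+\bar w$ is a cluster point of the quotients $(\gamma(\tau_j)+\tau_jw_j-x)/\tau_j$, so it belongs to $\mathcal T_\Omega(x)$. Since $\|\bar w\|\le K_2\delta^\theta=o(t^{r\theta})$, the lemma follows. □

**Theorem 2.1 (Inequality for NLP)** *Suppose that $c(x)\le0$ has an error bound with exponent $\theta\in(1/2,1]$ at $x^*\in\Omega$. For every $\varepsilon>0$, all $x\in\Omega$ sufficiently close to $x^*$ satisfy*
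$$|f(x)-f(x^*)|\le(1+\varepsilon)\|x-x^*\|\operatorname{dist}(-\nabla f(x),\hat{\mathcal N}_\Omega(x))+\varepsilon\|x-x^*\|^{r\theta}.$$

*Proof.* Normalize $x^*=0$ and $f(0)=0$. Suppose that the inequality fails at feasible points $x^k\to0$. Then $x^k\ne0$ and $f(x^k)\ne0$. Let $\zeta^k\in\hat{\mathcal N}_\Omega(x^k)$ attain the distance.

Apply Lemma 2.3, with the Taylor polynomial of $f$ included in $\mathcal P$. We obtain $d^k\in\mathcal T_\Omega(x^k)$ with
$$d^k=-\operatorname{sign}(f(x^k))\,v^k+o(t_k^{r\theta}).$$
Since $r\theta>1$, we have $\|d^k\|=(1+o(1))t_k$. From $(\zeta^k)^Td^k\le0$ and (3) we get
$$\|\nabla f(x^k)+\zeta^k\|\,\|d^k\|\ge-\nabla f(x^k)^Td^k=(\alpha+o(1))|f(x^k)|+o(t_k^{r\theta})$$
with $\alpha\ge1$. This contradicts the choice of $x^k$. □

## 3 MPEC Error Bounds and Optimality Conditions

We turn to the problem
$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad0\le G(x)\perp H(x)\ge0,\tag{7}$$
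where all functions are of class $C^r$, $g$ and $h$ have $m_1$ and $m_2$ components, and $G$ and $H$ have $m\ge0$ components. Its feasible region is $X=\{x\mid F(x)\in\Lambda\}$, where
$$F:=(g,h,-G_1,-H_1,\dots,-G_m,-H_m),\qquad\Lambda:=\mathbb R_-^{m_1}\times\{0\}^{m_2}\times C^m,$$
and $C:=\{(a,b)\in\mathbb R_-^2\mid ab=0\}$. Let $L(x,y):=f(x)+F(x)^Ty$. By [4, Proposition 3.1],
$$\mathcal N_C(a,b)=\begin{cases}\mathbb R\times\{0\},&a=0>b,\\ \{0\}\times\mathbb R,&a<0=b,\\ (\mathbb R\times\{0\})\cup(\{0\}\times\mathbb R)\cup\mathbb R_+^2,&a=b=0.\end{cases}\tag{8}$$
In particular, $y\in\mathcal N_\Lambda(F(x))$ implies $y_iF_i(x)=0$ for all $i$.

**Definition 3.1 (Stationarity)** Let $x\in X$. A vector $y$ with $\nabla_xL(x,y)=0$ is an *M-multiplier* iff $y\in\mathcal N_\Lambda(F(x))$, and an *S-multiplier* iff $y\in\hat{\mathcal N}_\Lambda(F(x))$. The point $x$ is *M-stationary* or *S-stationary* iff such a multiplier exists. We use the residuals
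$$\sigma_M(x):=\min_{y\in\mathcal N_\Lambda(F(x))}\|\nabla_xL(x,y)\|,\qquad\sigma_X(x):=\operatorname{dist}(-\nabla f(x),\mathcal N_X(x)).$$

The zeros of $\sigma_M$ are the M-stationary points. The zeros of $\sigma_X$ include all points with $-\nabla f(x)\in\hat{\mathcal N}_X(x)$, and hence all local minimizers and all S-stationary points.

Fix $x^*\in X$. Let $\mathcal I^*$, $\mathcal J^*$ and $\mathcal K^*$ consist of the indices with $G_i(x^*)=0<H_i(x^*)$, with $G_i(x^*)=0=H_i(x^*)$, and with $G_i(x^*)>0=H_i(x^*)$, respectively. The critical cone is
$$\mathcal C(x^*):=\{d\mid\nabla F(x^*)^Td\in\mathcal T_\Lambda(F(x^*)),\ \nabla f(x^*)^Td\le0\}.$$
The *M-SSOSC* (*S-SSOSC*) requires $d^T\nabla_x^2L(x^*,y)d>0$ for all $d\in\mathcal C(x^*)\setminus\{0\}$ and all M-multipliers (S-multipliers) $y$ at $x^*$.

We attach to $x^*$ two finite families of systems $F(x)\in D$. The set $D$ is obtained from $\Lambda$ by replacing the $i$th factor $C$ with $\{0\}\times\mathbb R$ for $i\in\mathcal I^*$ and with $\mathbb R\times\{0\}$ for $i\in\mathcal K^*$. For each $i\in\mathcal J^*$,

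- a *branch* uses one of the factors $\{0\}\times\mathbb R_-$ and $\mathbb R_-\times\{0\}$;
- an *M-piece* uses one of the factors $\{0\}\times\mathbb R$, $\mathbb R\times\{0\}$ and $\mathbb R_-^2$.

Each of these systems can be written as $c(x)\le0$ without changing its residual.

**Definition 3.2 (MPEC error bounds)** We say that EB($\theta$) holds at $x^*$ iff $F(x)\in\Lambda$ has an error bound with exponent $\theta$ at $x^*$. We say that B-EB($\theta$), respectively M-EB($\theta$), holds at $x^*$ iff every branch, respectively every M-piece, has such an error bound.

Near $F(x^*)$, the set $\Lambda$ is the union of the sets $D$ of the branches. Hence B-EB($\theta$) implies EB($\theta$). For $m=0$, the three conditions coincide.

We next compare M-EB(1) with the condition of [4, Definition 4.3]. Let $\mathcal E(x)$ be the family of gradients at $x$ of the components of $h$, of $G_i$ for $i\in\mathcal I^*$, and of $H_i$ for $i\in\mathcal K^*$. Let $\mathcal E_0(x)$ be a subfamily which at $x^*$ is a basis of the span of $\mathcal E(x^*)$. The *MPEC-RCPLD* consists of two requirements.

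- The family $\mathcal E(x)$ has constant rank near $x^*$.
- Enlarge $\mathcal E_0$ by any of the gradients $\nabla g_i$ with $g_i(x^*)=0$ and $-\nabla G_i$, $-\nabla H_i$ with $i\in\mathcal J^*$. Suppose that a nontrivial linear combination of this family vanishes at $x^*$, with nonnegative coefficients for the $\nabla g_i$ and with the coefficient pair of each $i\in\mathcal J^*$ in $\mathcal N_C(0,0)$, absent coefficients being zero. Then the family is linearly dependent at all points near $x^*$.

For $m=0$ this is the RCPLD. For twice differentiable constraints, the RCPLD implies an error bound with exponent $1$ [16].

**Proposition 3.1** *The MPEC-RCPLD implies* M-EB(1).

*Proof.* In an M-piece, write each equation coming from $\mathcal J^*$ as two inequalities, and keep the other equations. We check the RCPLD for this system. The gradients of its equations form $\mathcal E$, which has constant rank.

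Take active inequalities whose gradients, together with $\mathcal E_0$, have a nontrivial vanishing combination at $x^*$ with nonnegative coefficients on the inequalities. If both halves of a split equation occur, the family is dependent everywhere. Otherwise, the coefficient pair of each $i\in\mathcal J^*$ lies in $\mathbb R\times\{0\}$, $\{0\}\times\mathbb R$ or $\mathbb R_+^2$. By (8), the MPEC-RCPLD then gives dependence near $x^*$. □

**Lemma 3.1** *Let $x\in X$ be close to $x^*$ and let $y\in\mathcal N_\Lambda(F(x))$. There is an M-piece with $F(x)\in D$ and $y\in\mathcal N_D(F(x))\subseteq\mathcal N_\Lambda(F(x))$. Its solution set $\Omega$ satisfies $\nabla F(x)y\in\hat{\mathcal N}_\Omega(x)$.*

*Proof.* For $i\in\mathcal I^*\cup\mathcal K^*$, the factors of $D$ and $\Lambda$ agree near the point in question. For $i\in\mathcal J^*$, the $i$th pair of $y$ lies in one of the convex cones listed in the applicable line of (8). That cone is the normal cone at the same point to $\{0\}\times\mathbb R$, $\mathbb R\times\{0\}$ or $\mathbb R_-^2$, and we choose this factor. Since $D$ is convex, $y^T(F(x')-F(x))\le0$ for all $x'\in\Omega$, which gives the last assertion. □

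The following consequence of a Lipschitz error bound is well known.

**Lemma 3.2** *Let $D$ be closed, and let $F(x)\in D$, with solution set $S$, have an error bound with exponent $1$ and constant $\kappa$ at $x^*$. For $x\in S$ near $x^*$ and $\zeta\in\hat{\mathcal N}_S(x)$, there is $y\in\mathcal N_D(F(x))$ with $\zeta=\nabla F(x)y$ and $\|y\|\le\kappa\|\zeta\|$.*

*Proof.* We may assume $\|\zeta\|=1$. By [12, Example 8.53], $\zeta$ is a regular subgradient of $\operatorname{dist}(\cdot,S)$ at $x$. It is then a regular subgradient of the majorant $\kappa\operatorname{dist}(F(\cdot),D)$, which also vanishes at $x$. The chain rule [12, Theorem 10.6] and the same example give $y$. □

Our first inequality for (7) needs no constraint qualification, but its remainder depends on the size of the multiplier.

**Theorem 3.1** *For every $\varepsilon>0$ there is a neighborhood of $x^*$ in which*
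$$|f(x)-f(x^*)|\le(1+\varepsilon)\|x-x^*\|\,\|\nabla_xL(x,y)\|+\varepsilon(1+\|y\|)\|x-x^*\|^r$$
*whenever $y_iF_i(x)=0$ for all $i$.*

*Proof.* Normalize $x^*=0$ and $f(0)=0$. Suppose that the inequality fails for $(x^k,y^k)$ with $x^k\to0$, so that $x^k\ne0$. Apply Lemma 2.1 to the Taylor polynomials of $f$ and the $F_i$. From (3) and $y_i^kF_i(x^k)=0$ we get
$$\nabla_xL(x^k,y^k)^Tv^k=(\alpha+o(1))f(x^k)+(1+\|y^k\|)\,o(t_k^r)$$
with $\alpha\ge1$. Since $\|v^k\|=(1+o(1))t_k$, this is a contradiction. □

The error bounds remove the dependence on $y$.

**Theorem 3.2 (Inequality for MPEC)** *Assume one of the following at $x^*\in X$:*

(A) $\theta\in(1/2,1]$, M-EB($\theta$) *holds, and* $\sigma=\sigma_M$;

(B) $\theta\in(1/2,1]$, B-EB($\theta$) *holds, and* $\sigma=\sigma_X$;

(C) $\theta=1$, EB(1) *holds, and* $\sigma=\sigma_X$.

*Then, for every $\varepsilon>0$, all $x\in X$ sufficiently close to $x^*$ satisfy*
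$$|f(x)-f(x^*)|\le(1+\varepsilon)\|x-x^*\|\,\sigma(x)+\varepsilon\|x-x^*\|^{r\theta}.\tag{9}$$

*Proof.* In case (A), let $y$ attain $\sigma_M(x)$. Lemma 3.1 gives an M-piece with $x\in\Omega$ and $\operatorname{dist}(-\nabla f(x),\hat{\mathcal N}_\Omega(x))\le\sigma_M(x)$. Apply Theorem 2.1 to the finitely many M-pieces.

In cases (B) and (C), it suffices to prove (9) on an open neighborhood with $\operatorname{dist}(-\nabla f(x),\hat{\mathcal N}_X(x))$ in place of $\sigma(x)$. Indeed, limiting normals are limits of regular normals at nearby points, and $f$ and $\nabla f$ are continuous.

In case (B), $x$ lies in the solution set $\Omega$ of some branch. Near $x^*$ we have $\Omega\subseteq X$, so $\hat{\mathcal N}_X(x)\subseteq\hat{\mathcal N}_\Omega(x)$. Theorem 2.1 applies again.

In case (C), let $\zeta$ be the projection of $-\nabla f(x)$ onto $\hat{\mathcal N}_X(x)$. By Lemma 3.2, $\zeta=\nabla F(x)y$ with $y\in\mathcal N_\Lambda(F(x))$ and $\|y\|\le\kappa\|\nabla f(x)\|$. These multipliers are bounded near $x^*$, so Theorem 3.1 with a smaller $\varepsilon$ gives the claim. □

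Hölder error bounds also support second-order optimality conditions, but with a different threshold. The proof below is the classical parabolic argument [17]. Conditions of this type for $\theta=1$ are found in [8].

For a branch written as $c(x)\le0$, we call $d$ *critical* iff $\nabla f(x^*)^Td\le0$ and $\nabla c_i(x^*)^Td\le0$ for all active $i$. A *multiplier of the branch* is a vector $\xi\ge0$ with $\xi^Tc(x^*)=0$ and $\nabla f(x^*)+\nabla c(x^*)\xi=0$.

**Theorem 3.3 (Second-order conditions)** *Let $r\ge3$ and let* EB($\theta$) *hold at $x^*$ with $\theta>2/3$. If $x^*$ is a local minimizer, then for every branch and every critical direction $d$ of it, the branch has a multiplier $\xi$ with*
$$d^T\nabla^2(f+\xi^Tc)(x^*)d\ge0.\tag{10}$$
*Quadratic growth holds at $x^*$ if and only if, for every branch and every critical $d\ne0$, some multiplier makes* (10) *strict.*

*Proof.* Suppose that $f(x)\ge f(x^*)+a\|x-x^*\|^2$ on $X$ near $x^*$, where $a\ge0$. Fix a branch. All derivatives are taken at $x^*$.

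If $\nabla c_i^Td'\le0$ for all active $i$, then $\operatorname{dist}(x^*+td',X)=O(t^{2\theta})=o(t)$, and so $\nabla f^Td'\ge0$. By Farkas' lemma, the branch has multipliers.

Let $d$ be critical, and let $I(d)$ consist of the active indices with $\nabla c_i^Td=0$. Then $\nabla f^Td=0$, and every multiplier is supported in $I(d)$. Consider the linear program
$$\min_w\ \nabla f^Tw+d^T\nabla^2f\,d\quad\text{s.t.}\quad\nabla c_i^Tw+d^T\nabla^2c_i\,d\le0,\quad i\in I(d).$$
If $w$ is feasible, then $x^*+td+t^2w/2$ violates the branch by $O(t^3)$. Its distance to $X$ is therefore $O(t^{3\theta})=o(t^2)$. Expanding $f$ shows that the value of the program is at least $2a\|d\|^2$, and possibly $+\infty$.

The dual program maximizes the left side of (10) over the nonempty set of multipliers. By linear programming duality, some multiplier gives a value of at least $2a\|d\|^2$. This proves both necessity statements. Conversely, the strict condition is the standard sufficient condition for quadratic growth on each branch [17, Proposition 5.48]. □

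The exponent $2/3$ cannot be admitted.

**Example 3.1** Consider
$$\min\ x_2\quad\text{s.t.}\quad-x_1\le0,\quad-x_2-x_1^2\le0,\quad-x_1x_2\le0.$$
Here $X=\mathbb R_+^2$, and $0$ is a minimizer. A move of the order of the residual makes the first two constraints hold. If then $x_2<0$, we have $|x_2|\le x_1^2$, so $\operatorname{dist}(x,X)^{3/2}=|x_2|^{3/2}\le|x_1x_2|$. Thus EB($2/3$) holds. The multipliers are $(0,1,\xi_3)$ with $\xi_3\ge0$. For the critical direction $(1,0)$, each of them gives the value $-2$ in (10).

## 4 Isolatedness of Stationary Points and Local Minimizers

We can now state the main result.

**Theorem 4.1 (Isolatedness)** *Let the data of* (7) *be of class $C^r$, $r\ge2$, and assume one of* (A)–(C) *at $x^*\in X$. Suppose that $f$ has growth of order $p\le r\theta$ on $X$ at $x^*$ with constant $a$. Then, for every $b\in(0,a)$,*
$$\sigma(x)\ge b\|x-x^*\|^{p-1}\qquad\text{for all }x\in X\setminus\{x^*\}\text{ near }x^*.\tag{11}$$
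*In case* (A), *some neighborhood of $x^*$ thus contains no other M-stationary point. In cases* (B) *and* (C), *some neighborhood contains no other local minimizer and no other S-stationary point.*

*Proof.* For $\|x-x^*\|\le1$ we have $\|x-x^*\|^{r\theta}\le\|x-x^*\|^p$. The growth condition and (9) then give (11) with $b=(a-\varepsilon)/(1+\varepsilon)$. □

For $C^\infty$ data, growth of any finite order is therefore sufficient under each of (A)–(C). We next specialize to second-order conditions.

**Corollary 4.1** *Let* M-EB(1) *hold at $x^*\in X$, as is the case under the MPEC-RCPLD. Each of the following conditions implies that some neighborhood of $x^*$ contains no other M-stationary point:*

(i) *$f$ has quadratic growth on $X$ at $x^*$;*

(ii) *$x^*$ is S-stationary and the S-SSOSC holds;*

(iii) *$d^T\nabla_x^2L(x^*,y)d\ne0$ for every M-multiplier $y$ at $x^*$ and every $d\in\mathcal C(x^*)\setminus\{0\}$ with $\nabla f(x^*)^Td=0$.*

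*Proof.* Suppose that M-stationary points $x^k\ne x^*$ converge to $x^*$, and put $t_k:=\|x^k-x^*\|$. By Lemma 3.1, and Lemma 3.2 applied to the M-pieces, they have bounded M-multipliers $y^k$. Theorem 3.1 gives $f(x^k)-f(x^*)=o(t_k^2)$. This excludes (i). It also excludes (ii), which implies (i) by [4, Theorem 3.2].

Pass to a subsequence with $y^k\to y$ and $(x^k-x^*)/t_k\to d$. Then $y$ is an M-multiplier at $x^*$, $d\in\mathcal C(x^*)\setminus\{0\}$ and $\nabla f(x^*)^Td=0$. As in the proof of [4, Theorem 4.1], $y_i\ne0$ forces $F_i(x^k)=F_i(x^*)=0$ for large $k$. Hence
$$o(t_k^2)=L(x^k,y)-L(x^*,y)=\tfrac12t_k^2\,d^T\nabla_x^2L(x^*,y)d+o(t_k^2),$$
which excludes (iii). □

The M-SSOSC implies (iii), so the corollary contains [4, Theorem 4.1]. Its proof uses (3) only with $r=2$, and it remains valid for twice differentiable data, as assumed there. Part (ii) answers the question raised before [4, Corollary 4.1], and it isolates $x^*$ even among M-stationary points.

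The next theorem is a converse. Its last part shows that, under a Lipschitz error bound, growth of order $r$ is the weakest condition on the derivatives of $f$ at $x^*$ up to order $r$ that isolates a local minimizer. The implication from a residual bound to growth is known [18, 19]. We include an argument that also gives the last part.

**Theorem 4.2** *Let $x^*$ be a local minimizer of* (7), *assume* (B) *or* (C), *and let $1\le p\le r\theta$. Growth of order $p$ holds at $x^*$ if and only if* (11) *holds for some $b>0$.*

*If $\theta=1$ and $p=r$, both are equivalent to the following property: for every $C^r$ function $\phi$ whose Taylor polynomial of degree $r$ at $x^*$ is zero, $x^*$ is not a limit of other local minimizers of $f+\phi$ on $X$.*

*Proof.* Adding such a $\phi$ preserves growth of order $r$. So growth implies the other properties by Theorem 4.1.

If growth fails, there are feasible $x^k\ne x^*$ with $f(x^k)<f(x^*)+t_k^p/k$ and $t_{k+1}\le t_k/2$, where $t_k:=\|x^k-x^*\|$. Take a smooth function $\chi$ with $\chi(0)=1$, supported in the open ball of radius $1/4$ about $0$. Put
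$$\phi_k(x):=-\frac{t_k^p}{k}\,\chi\Big(\frac{x-x^k}{t_k}\Big),\qquad B_k:=\{x\mid\|x-x^k\|\le t_k/4\}.$$
For large $k$, the function $f+\phi_k$ is smaller than $f(x^*)$ at $x^k$, and at least $f(x^*)$ at feasible boundary points of $B_k$. Its minimum over $X\cap B_k$ is therefore attained at an interior point $z^k$ of $B_k$. Then
$$\sigma_X(z^k)\le\|\nabla\phi_k(z^k)\|=o(\|z^k-x^*\|^{p-1}),$$
so (11) fails.

Now let $p=r$. The balls $B_k$ are disjoint, and the derivatives of $\phi_k$ of order $j\le r$ are $O(t_k^{r-j}/k)$. Thus $\phi:=\sum_k\phi_k$ is $C^r$ with zero Taylor polynomial at $x^*$, and the points $z^k$ are local minimizers of $f+\phi$ on $X$. □

Combining Theorems 3.3 and 4.2 gives a second-order test.

**Corollary 4.2** *Let $r\ge3$, and let* B-EB($\theta$) *hold with $\theta>2/3$ at a local minimizer $x^*$. Then the strict second-order condition of Theorem 3.3, quadratic growth, and the estimate* (11) *with $\sigma=\sigma_X$ and $p=2$ are equivalent.*

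We finish with four examples on the assumptions of Theorem 4.1. In all of them $x^*=0$. We use the $C^\infty$ function
$$\varphi(s):=e^{-1/s^2}\sin(1/s),\qquad\varphi(0):=0.$$
The first two have $m=0$, so they concern both (A) and (B). The first shows that $\theta=1/2$ is insufficient, even with $C^\infty$ data and quadratic growth.

**Example 4.1** Consider
$$\min\ x_1^2+x_2\quad\text{s.t.}\quad-x_2\le0,\quad\varphi(x_1)-x_2^2\le0.$$
Here $X=\{x\mid x_2\ge\sqrt{\varphi(x_1)_+}\}$, and quadratic growth holds. Raising $x_2$ shows that
$$\operatorname{dist}(x,X)\le\sqrt{(\varphi(x_1)-x_2^2)_+}+2(-x_2)_+,$$
so EB($1/2$) holds.

At $s_k:=1/(2k\pi)$ we have $\varphi(s_k)=0$ and $\varphi'(s_k)<0$. The function $s^2+\sqrt{\varphi(s)_+}$ thus has a strict local minimum at $s_k$, and $(s_k,0)$ is a local minimizer. The active gradients there are independent, so it is also S-stationary.

The second example shows that neither the growth order nor the smoothness can be relaxed when $r\theta$ is an integer.

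**Example 4.2** Let $r\ge2$ and $q$ be integers with $r/2<q\le r$. Let $\theta:=q/r$ and $p\ge q$. Put $\psi(s):=s^p(2+\sin(4p\ln s))$ for $s>0$ and $\psi(s):=0$ for $s\le0$. Consider
$$\min\ x_2\quad\text{s.t.}\quad-x_1\le0,\quad-x_2\le0,\quad x_1^{r-q}(\psi(x_1)-x_2)\le0.$$
If $p>q$, the data are $C^r$. If $p=q$, they have locally Lipschitz derivatives of order $r-1$. The feasible region is $\{x\mid x_1\ge0,\ x_2\ge\psi(x_1)\}$, and growth of order $p$ holds.

For $x\in\mathbb R_+^2$ near $0$, put $\Delta:=(\psi(x_1)-x_2)_+$. Then $\operatorname{dist}(x,X)\le\Delta\le3x_1^q$, and the residual is $x_1^{r-q}\Delta\ge(\Delta/3)^{r/q}$. Projecting a general point onto $\mathbb R_+^2$ first, we obtain EB($\theta$).

The derivative
$$\psi'(s)=ps^{p-1}\big(2+\sin(4p\ln s)+4\cos(4p\ln s)\big)$$
changes sign infinitely often as $s\downarrow0$. So $\psi$ has local minimizers $s_k\downarrow0$, and the points $(s_k,\psi(s_k))$ are S-stationary local minimizers.

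These constraints also give problems covered by Theorem 4.1 but not by the results recalled in Section 1. Take $3\le q<r$, $p>q$, and the objective $x_1^q+x_2$, which has growth of order $q=r\theta$. Quadratic growth fails, and the data are not semialgebraic. EB(1) fails along the points $(s,0)$, and hence so does the RCPLD.

The third example shows that, for $\theta<1$, an error bound for the whole system cannot replace the piecewise ones. Thus (C) has no Hölder version.

**Example 4.3** Let $\omega(s):=e^{-1/s^4}$ with $\omega(0):=0$, and consider the $C^\infty$ problem
$$\min\ x_1^2\quad\text{s.t.}\quad x_2\le0,\quad0\le\omega(x_1)+\varphi(x_1)-x_2\perp\omega(x_1)-\varphi(x_1)-x_2\ge0.$$
With the locally Lipschitz function $\eta:=\omega-|\varphi|$, we have $X=\{x\mid x_2=\eta(x_1)\le0\}$. Quadratic growth holds.

Fix $\theta\in(0,1)$. If $s\ne0$ is small and $\eta(s)\ge0$, then $|\sin(1/s)|\le e^{1/s^2-1/s^4}$, and therefore
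$$|\varphi'(s)|-|\omega'(s)|\ge e^{-1/s^2}\ge\omega(s)^{1-\theta}\ge\eta(s)^{1-\theta}.\tag{12}$$
Start at a small $s$ with $\eta(s)>0$, and move in a direction in which $|\varphi|$ increases. By (12), $\eta^\theta$ decreases at a rate of at least $\theta$ until it vanishes. Hence $\operatorname{dist}(s,\{\eta\le0\})\le\eta(s)_+^\theta/\theta$.

If $\delta:=\operatorname{dist}(F(x),\Lambda)$, then $|x_2-\eta(x_1)|\le\delta$ and $\eta(x_1)\le2\delta$. It follows that $\operatorname{dist}(x,X)=O(\delta^\theta)$. So EB($\theta$) holds for every $\theta<1$.

On $(0,1)$, the function $\eta$ is positive where $\sin(1/s)=0$ and negative where $|\sin(1/s)|=1$. Thus components of $\{\eta>0\}$ accumulate at $0$. Their right endpoints $s_k>0$ give local minimizers $(s_k,0)$. At these points exactly one of $G$ and $H$ vanishes, and the active gradients are independent by (12). So they are S-stationary.

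The last example shows that $\sigma_X$ cannot be replaced by $\sigma_M$ in (C).

**Example 4.4** Take $f(x):=x_1^2+x_2$, $g(x):=-x_2$, $G(x):=x_2-\varphi(x_1)$ and $H:=0$. Then $X=\{x\mid x_2\ge\varphi(x_1)_+\}$, and both EB(1) and quadratic growth hold. At $s_k:=1/((2k+1)\pi)$ we have $\varphi(s_k)=0$ and $\varphi'(s_k)>0$. With $u_k:=-2s_k/\varphi'(s_k)$, the vector $(1-u_k,u_k,0)$ is an M-multiplier at $(s_k,0)$.

## 5 Conclusions

For MPEC with $C^r$ data, piecewise error bounds with exponent $\theta>1/2$ and growth of order at most $r\theta$ isolate a minimizer and bound the distance to it by a stationarity residual. This weakens both hypotheses of the isolatedness theorem of Guo, Lin and Ye at local minimizers. Corollary 4.1 contains that theorem in full and settles their question on S-multipliers. The threshold $1/2$ for isolatedness and the threshold $2/3$ for the second-order conditions are exact. We have shown that the bound $p\le r\theta$ is exact when $r\theta$ is an integer. Whether it can be improved for other values of $r\theta$ is not decided here.
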